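# THE OPTIMALITY CONDITION FOR MOLLIFIER SUBGRADIENTS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ermoliev, Norkin and Wets proved that, for any sequence of smooth mollifiers, zero is a mollifier subgradient of a strongly lower semicontinuous, locally integrable function at each of its local minimizers. We derive this theorem from the fact that a smooth function with no critical point in a closed ball attains its minimum on the boundary. The proof takes one paragraph and uses neither epi-convergence nor the convergence of minimizers. The same device gives a decrease estimate for locally integrable functions with smooth averages. Their theorems on epi-convergence and on Clarke subgradients are also reproved.

**Keywords:** discontinuous functions, averaged functions, mollifier subgradients, optimality conditions, minimum principle.

## 1. Introduction

Fixed charges, threshold events and switches between regimes all produce objective functions with jumps. One way to minimize such a function $f$ is to replace it by smooth local averages $f^\nu$ and to look for points where $\nabla f^\nu$ is small. The justification is the main theorem of Ermoliev, Norkin and Wets [**8**, Theorem 4.7]. It says that if $f$ is locally integrable and strongly lower semicontinuous, and the mollifiers are smooth, then every local minimizer of $f$ is a limit of points at which the gradients $\nabla f^\nu$ tend to zero. Constrained problems are treated by Ermoliev and Norkin [**7**]. For recent algorithms, see Norkin, Pichler and Kozyriev [**10**] and Miasojedow and Zakrzewski [**9**].

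The proof in [**8**] has four stages.

1. The averages are shown to epi-converge, by limit estimates along moving points and a diagonalization.
2. A quadratic term is added to $f$, and the sum is mollified.
3. A theorem of Attouch and Wets [**1**] shows that minimizers of the mollified sums converge.
4. The gradient of the mollified quadratic term is shown to tend to zero along these minimizers.

The other derivations that we know also pass through epi-convergence. The recent paper [**9**] follows [**8**]. Alternatively, one can combine stage 1 with general results on the approximation of subgradients, as in Rockafellar and Wets [**11**, Chapter 8] or Burke and Hoheisel [**2**].

Here we do not follow a sequence of minimizers. If the gradients of $f^\nu$ stay away from zero near a local minimizer $x$, a comparison on the boundary of a small ball lifts $f^\nu$ a fixed amount above $f(x)$ near $x$. This is incompatible with the convergence of $f^\nu(y)$ to $f(y)$ at a single, suitably chosen, point of continuity.

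The theorem and the quadratic term are due to [**8**]. The boundary comparison is the classical barrier argument for maximum principles, and related arguments are routine for viscosity solutions, cf. Crandall, Ishii and Lions [**4**]. Our contribution is to observe that this comparison replaces the four stages above.

Section 2 introduces averaged functions. Section 3 proves the main theorem (theorem 3.2) and then a quantitative version. Section 4 deals with Clarke subgradients. The proof of the main theorem needs only the definitions and the elementary properties (A) and (B) below.

## 2. Averaged functions

Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is locally integrable, and $\mathbb{B}(x,r)$ is the closed Euclidean ball with center $x$ and radius $r$.

**2.1. Definition.** *A sequence of mollifiers is a sequence of probability densities $\psi^\nu$ on $\mathbb{R}^n$ such that $\psi^\nu$ vanishes outside $\mathbb{B}(0,\rho_\nu)$, with $\rho_\nu\downarrow0$. The averaged functions are*

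$$f^\nu(y)=(f\star\psi^\nu)(y)=\int_{\mathbb{R}^n}f(y-z)\psi^\nu(z)\,dz .$$

These integrals are assumed to exist, as they do when each $\psi^\nu$ is bounded. Since $\psi^\nu$ is a probability density, we have:

**(A)** *A constant that bounds $f$ from below (or above) almost everywhere on $\mathbb{B}(y,\rho_\nu)$ also bounds $f^\nu(y)$ from below (or above).*

Applying (A) to the constants $f(y)\pm\eta$, for arbitrary $\eta>0$, gives:

**(B)** *If $f$ is continuous at $y$, then $f^\nu(y)\to f(y)$.*

**2.2. Definition** ([**8**, Definition 3.6]). *The function $f$ is strongly lower semicontinuous at $x$ if it is lower semicontinuous at $x$ and there are points of continuity $y^k$ of $f$ with $y^k\to x$ and $f(y^k)\to f(x)$. It is strongly lower semicontinuous if this is so at every point.*

The next result is used only in section 4. Its proof is essentially the original one, with the diagonal step made explicit.

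**2.3. Theorem** ([**8**, Theorem 3.7]). *If $f$ is strongly lower semicontinuous at $x$, then the $f^\nu$ epi-converge to $f$ at $x$, that is,*

(i) $\liminf_\nu f^\nu(x^\nu)\ge f(x)$ *for every sequence* $x^\nu\to x$;

(ii) $f^\nu(x^\nu)\to f(x)$ *for some sequence* $x^\nu\to x$.

**Proof.** If $a<f(x)$, then $f\ge a$ on a neighborhood of $x$. This neighborhood eventually contains $\mathbb{B}(x^\nu,\rho_\nu)$, so (A) gives (i).

For (ii), let $d_\nu=\inf_y\{|y-x|+|f^\nu(y)-f(x)|\}$. By (B), $\limsup_\nu d_\nu\le|y^k-x|+|f(y^k)-f(x)|$ for every $k$, so $d_\nu\to0$. Choose $x^\nu$ attaining the infimum to within $1/\nu$. □

## 3. Mollifier subgradients

From now on the $f^\nu$ are assumed to be of class $C^1$. This holds whenever the $\psi^\nu$ are of class $C^1$, by differentiation under the integral sign.

**3.1. Definition** ([**8**, Definition 4.1]). *The set $\partial_\psi f(x)$ of $\psi$-mollifier subgradients consists of the cluster points of all sequences $\nabla f^\nu(x^\nu)$ with $x^\nu\to x$.*

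This set is closed, being the intersection over $k$ of the closures of the sets $\{\nabla f^\nu(y)\mid \nu\ge k,\ |y-x|\le1/k\}$.

**3.2. Theorem** ([**8**, Theorem 4.7]). *Let $f$ be locally integrable, with averaged functions of class $C^1$. If $x$ is a local minimizer of $f$ at which $f$ is strongly lower semicontinuous, then $\nabla f^\nu(x^\nu)\to0$ for some sequence $x^\nu\to x$. In particular,*

$$0\in\partial_\psi f(x).$$

**Proof.** Otherwise $\inf_y\{|y-x|+|\nabla f^\nu(y)|\}$ exceeds some $3\varepsilon>0$ for infinitely many $\nu$. For these $\nu$,

$$|\nabla f^\nu|>2\varepsilon\quad\text{on }B:=\mathbb{B}(x,\varepsilon).$$

Decreasing $\varepsilon$ preserves this, so we may assume that $f\ge f(x)$ on $\mathbb{B}(x,2\varepsilon)$. By (A), $f^\nu\ge f(x)$ on $B$ once $\rho_\nu\le\varepsilon$. The gradient of $|\cdot-x|^2$ has norm at most $2\varepsilon$ on $B$. Hence $f^\nu+|\cdot-x|^2$ has no critical point in $B$, and attains its minimum over $B$ on the boundary. Thus, for infinitely many $\nu$,

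$$f^\nu(y)+|y-x|^2\ \ge\ f(x)+\varepsilon^2\qquad\text{for all }y\in B.$$

Take $y=y^k\in B$ from definition 2.2. Letting $\nu\to\infty$ and using (B), we get $f(y^k)+|y^k-x|^2\ge f(x)+\varepsilon^2$. Letting $k\to\infty$ gives $0\ge\varepsilon^2$, a contradiction. □

**3.3. Example.** Ordinary lower semicontinuity is not enough. On $\mathbb{R}$, let $f(t)=t$ for $t\ne0$ and $f(0)=-1$. Then $f$ is lower semicontinuous and $0$ is a local minimizer. But every $f^\nu$ has derivative $1$, so $\partial_\psi f(0)=\{1\}$. □

In this example the value $f(0)$ is invisible to integration. The relevant quantity is the essential lower limit

$$f_*(x):=\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{\mathbb{B}(x,r)}f .$$

If $f$ is strongly lower semicontinuous at $x$, then $f_*(x)=f(x)$. Indeed, lower semicontinuity gives $f_*(x)\ge f(x)$. For the reverse inequality, note that for any $\eta>0$ one has $f<f(y^k)+\eta$ on some ball around $y^k$.

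Replacing the paraboloid by a cone, as in Ekeland's principle [**6**], removes the need for points of continuity and gives a rate. The result is a mollifier analogue of the decrease principle of Clarke, Ledyaev, Stern and Wolenski [**3**, Chapter 3].

**3.4. Theorem.** *Let $f$ be locally integrable, with averaged functions of class $C^1$. Suppose that $c>0$ and that $|g|>c$ for every $g\in\partial_\psi f(x)$. Then, for all sufficiently small $r>0$,*

$$\operatorname*{ess\,inf}_{\mathbb{B}(x,r)}f\ \le\ f_*(x)-cr .$$

*Consequently, $0\in\partial_\psi f(x)$ whenever $f_*(x)$ is finite and $f\ge f_*(x)$ almost everywhere near $x$.*

**Proof.** There is $r_0>0$ such that $|\nabla f^\nu|>c$ on $\mathbb{B}(x,r_0)$ for all large $\nu$, since otherwise $\partial_\psi f(x)$ would contain a vector of norm at most $c$. Fix $0<s<r\le r_0$ and put $\delta=(r-s)/2$. Let $m$ be the essential infimum in the statement. We may assume $m>-\infty$.

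Let $|y-x|\le\delta$, and let $\nu$ be large enough that also $\rho_\nu\le\delta$. By (A), $f^\nu\ge m$ on $\mathbb{B}(y,s)$. Suppose $f^\nu+c|\cdot-y|$ attained its minimum over this ball at an interior point $z$. The triangle inequality would give $f^\nu(w)\ge f^\nu(z)-c|w-z|$ for $w$ near $z$, and so $|\nabla f^\nu(z)|\le c$, which is false. The minimum is therefore attained on the boundary, and $f^\nu(y)\ge m+cs$.

By continuity of translations in $L^1$, $f^\nu\to f$ in $L^1_{\rm loc}$. Hence $f\ge m+cs$ almost everywhere on $\mathbb{B}(x,\delta)$, and $f_*(x)\ge m+cs$. Now let $s\uparrow r$.

For the last assertion, if $0$ is not in the closed set $\partial_\psi f(x)$, then the hypothesis holds for some $c>0$. For small $r$ this gives $f_*(x)\le f_*(x)-cr$, which is impossible. □

## 4. Clarke subgradients

For completeness we also reprove the comparison theorem [**8**, Theorem 4.10]. As in that paper, $\partial_\Psi f(x)$ is the union of the sets $\partial_\psi f(x)$ over all sequences of mollifiers that give $C^1$ averaged functions, and

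$$d_Cf(x;u)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tu)-f(y)}{t},$$

$$\partial_Cf(x)=\{g\mid\langle g,u\rangle\le d_Cf(x;u)\ \text{for all }u\}.$$

For non-Lipschitz $f$, this last set may differ from the usual Clarke–Rockafellar subdifferential. Parts (a) and (c) below give the theorem of [**8**], and part (b) is an addition. For the Lipschitz case, see also [**11**, Chapter 9] and Czarnecki and Rifford [**5**].

**4.1. Theorem.** *Let $f$ be locally integrable, with averaged functions of class $C^1$.*

(a) *One has* $\operatorname{con}\partial_\psi f(x)\subset\partial_\Psi f(x)\subset\partial_Cf(x)$, *where* con *denotes the convex hull.*

(b) *If $f$ is strongly lower semicontinuous, the second inclusion is an equality.*

(c) *If $f$ is locally Lipschitz, both inclusions are equalities.*

**Proof.** For $u\in\mathbb{R}^n$ and $c\in\mathbb{R}$, consider the condition

$$\langle\nabla f^\nu,u\rangle\le c\quad\text{on a fixed neighborhood of }x,\text{ for all large }\nu. \tag{$*$}$$

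(a) If $d_Cf(x;u)<c$, then $f(y+tu)-f(y)\le ct$ for $y$ near $x$ and small $t>0$. Averaging this inequality and letting $t\downarrow0$ gives $(*)$, for any admissible sequence of mollifiers. The second inclusion follows.

Let $K_r$ be the set of vectors $\nabla(f\star\chi)(x)$, where $\chi$ ranges over the probability densities that vanish outside $\mathbb{B}(0,r)$ and make $f\star\chi$ of class $C^1$. This set is convex. Taking $\chi=\psi^\nu(\cdot+y-x)$ shows that $\nabla f^\nu(y)\in K_r$ whenever $|y-x|+\rho_\nu\le r$. This proves the inclusion $\subset$ in

$$\partial_\Psi f(x)=\bigcap_{r>0}\operatorname{cl}K_r .$$

Conversely, given $g$ in the intersection, choose densities $\chi^k$ for $r=1/k$ with $\nabla(f\star\chi^k)(x)\to g$. They form a sequence of mollifiers, so $g\in\partial_\Psi f(x)$. Thus $\partial_\Psi f(x)$ is convex, and the first inclusion follows.

(b) We first show that $(*)$ implies $d_Cf(x;u)\le c$. For $y$ near $x$ and small $t>0$, theorem 2.3(ii) provides $y^\nu\to y$ with $f^\nu(y^\nu)\to f(y)$. By $(*)$, $f^\nu(y^\nu+tu)\le f^\nu(y^\nu)+ct$ for large $\nu$. Theorem 2.3(i) then gives $f(y+tu)\le f(y)+ct$, as required.

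If $g\notin\partial_\Psi f(x)$, then $g\notin\operatorname{cl}K_r$ for some $r$. Separation provides $u$ and $c$ with $\langle h,u\rangle\le c<\langle g,u\rangle$ for all $h\in K_r$. Then $(*)$ holds, so $g\notin\partial_Cf(x)$.

(c) The gradients $\nabla f^\nu$ are now uniformly bounded near $x$, so $\partial_\psi f(x)$ and its convex hull are nonempty and compact. If $g$ lies outside this hull, choose $u$ and $c$ with $\langle h,u\rangle<c<\langle g,u\rangle$ for all $h\in\partial_\psi f(x)$. Then $(*)$ holds, since otherwise the bounded gradients would have a cluster point $h\in\partial_\psi f(x)$ with $\langle h,u\rangle\ge c$. A continuous function is strongly lower semicontinuous, so the first step of (b) gives $g\notin\partial_Cf(x)$. □
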